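Claude

*Autonomous unpublished manuscript*

UDC 519.85

# Fast gradient descent for convex minimization with an oracle that returns a (δ, L)-model on an unknown minority of the calls

**Abstract.** The Gasnikov–Tyurin estimate for fast gradient descent with an inexact model contains a weighted sum of all oracle errors. We replace this sum by one order statistic. Suppose that $n$ of the $N$ answers are $(\delta,L)$-models, that the others are arbitrary convex minorants, and that the method is not told which are which. For $n\gtrsim\sqrt{N\ln N}$ we construct a randomized method with error $O(LR^2N/n^3+R\sqrt{L\delta/n}+\delta\ln N)$. A lower bound for randomized methods matches this estimate up to the logarithm in the last term. Bibl. 16.

**Keywords:** fast gradient descent, model of a function, inexact oracle, error accumulation, lower complexity bounds.

## 1. Introduction

A model of a convex function carries two guarantees: it lies below the function, and it is close to the function near the query point. The first is often free. If the objective is a maximum over an inner variable, any feasible value of that variable gives a minorant. The second depends on the success of an inner solver, which may fail often and without notice. We ask how much acceleration survives such failures.

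Gasnikov and Tyurin [1, Theorem 2] extended the oracle of Devolder, Glineur and Nesterov [2] to general models. With model errors $\delta_k$ and errors $\tilde\delta_k$ in the auxiliary problems, they proved
$$F(x_N)-F_*\le\frac{8LR^2}{(N+1)^2}+\frac{2\sum_k\delta_kA_{k+1}}{A_N}+\frac{8L\sum_k\tilde\delta_k}{(N+1)^2},\tag{1}$$
where $A_k$ are the cumulative step weights. Intermediate methods [3], [4] trade speed for slower accumulation. Later work treats relative smoothness [5], errors scheduled by the user [6], transfer of exact methods to inexact oracles [7], and optimized methods for inexactly smooth functions [8]. These estimates use a uniform error bound or a weighted sum of errors, so one very poor answer makes them void. Bundle methods can use minorants of arbitrary quality [9], [10], but they also rely on answers known to be accurate.

Suppose only that some $n$ of the $N$ answers are $(\delta,L)$-models. The oracle may choose these calls adaptively. For $n\gtrsim\sqrt{N\ln N}$ and a fixed confidence level, Theorem 1 gives
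$$F(\hat x)-F_*=O\Big(\frac{LR^2N}{n^3}+R\sqrt{\frac{L\delta}{n}}+\delta\ln N\Big).\tag{2}$$
It holds for every norm, prox-function and convex model, and allows inexact auxiliary problems. Any fixed positive fraction of exact answers therefore preserves the rate $N^{-2}$. Theorem 2 shows that the first two terms of (2) are optimal and that acceleration is impossible for $n\le\sqrt N$. We know of no earlier accelerated guarantee for an unknown minority of accurate answers. The minorant property is essential here, since without it two unrelated functions could each supply half of the answers.

Several ingredients are borrowed. The lower estimates are Nesterov's estimate functions [11]. The alternative between improving an upper and a lower bound comes from level methods [12]. Undoing steps that are later found wrong is a standard device in computing with noise [13]. The hard instance modifies the Nemirovski–Yudin maximum [14], with smoothing as in [15] and random directions as in [16]. What we add is the rule that proposed upper bounds are accepted only with small probability, and an instance that penalizes both waiting and moving on.

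Section 2 states the problem and analyzes one step. Section 3 gives the method and proves (2). Section 4 contains the lower bound, and Section 5 the consequences. The Appendix removes the need to know $n$ and $\delta$ when the errors are fixed before the run.

## 2. A step with an answer of unknown accuracy

Consider the problem
$$F(x)\to\min_{x\in Q},$$
where $Q$ is a closed convex set in a finite-dimensional normed space. The function $F$ is convex and continuous, with minimizer $x_*$ and minimal value $F_*$.

Let $d$ be a prox-function, that is, a differentiable function that is 1-strongly convex on $Q$. Its Bregman divergence satisfies
$$V(x,y)=d(x)-d(y)-\langle\nabla d(y),x-y\rangle\ge\tfrac12\|x-y\|^2.$$
We subtract an affine function so that $d(x)=V(x,x_0)$, where $x_0\in Q$ is the starting point. A number $R>0$ with $d(x_*)\le R^2$ is given. We replace $Q$ by $\{x\in Q:d(x)\le R^2\}$, so that $\|x-y\|^2\le8R^2$ on $Q$.

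**Definition 1.** An *answer* at $y\in Q$ is a continuous convex function $m\le F$ on $Q$. For given $L>0$ and $\delta\ge0$, it is *accurate* if
$$F(x)\le m(x)+\frac L2\|x-y\|^2+\delta\qquad\forall x\in Q.$$

Accurate answers are the $(\delta,L)$-models of [1], written as $m=F_\delta(y)+\psi_\delta(\cdot,y)$. The function $F$ is fixed before the run. An answer may depend on the query and on the whole past, including past random choices of the method.

Auxiliary problems are solved in the sense used in [1].

**Definition 2.** For convex $\psi$, a point $v\in Q$ is a *$\tilde\delta$-solution* for $\psi+d$ if some $g\in\partial\psi(v)$ satisfies $\langle g+\nabla d(v),z-v\rangle\ge-\tilde\delta$ for all $z\in Q$.

The subgradient inequality then gives
$$\psi(z)+d(z)\ge\psi(v)+d(v)+V(z,v)-\tilde\delta\qquad\forall z\in Q.\tag{3}$$
We assume $n\tilde\delta\le R^2$. This can be arranged by adding $n\tilde\delta$ to $R^2$ at the outset.

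Each answer $m$ yields a lower bound for $F_*$. Let $w$ be a $\tilde\delta$-solution for $m/L+d$, and put $\ell(m)=m(w)-2LR^2$. By (3) at $z=x_*$ and Definition 1,
$$\ell(m)\le F_*\ \text{ always},\qquad \ell(m)\ge F_*-6LR^2-\delta\ \text{ if $m$ is accurate}.\tag{4}$$

**Definition 3.** A *claim* is a pair $(x,f)$ with $x\in Q$ and $f\in\mathbb R\cup\{+\infty\}$. It is *true* if $F(x)\le f$. A *lower estimate of scale* $\gamma>0$ is a pair $(u,\varphi)$ such that, with $\lambda=\gamma/R^2$,
$$F(z)+\lambda d(z)\ge\varphi+\lambda V(z,u)\qquad\forall z\in Q.$$

Taking $z=x_*$ shows that $\varphi-\gamma\le F_*$. If $\ell\le F_*$, then $(x_0,\ell)$ is a lower estimate of every scale.

A *trial* starts from a claim $(x,f)$, a lower estimate $(u,\varphi)$ of scale $\gamma$, and numbers $\tau\in(0,1]$, $a\in(0,1/2]$. It requests an answer $m$ at $y=(1-\tau)x+\tau u$ and forms
$$\Psi(z)=(1-a)\big(\varphi+\lambda V(z,u)\big)+a\big(m(z)+\lambda d(z)\big).$$
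The function $\Psi/\lambda$ equals $d+(a/\lambda)m$ plus an affine term, as in the auxiliary problem of [1]. The trial finds a $\tilde\delta$-solution $v$ for it and puts
$$\varphi^+=\Psi(v)-\lambda\tilde\delta,\qquad x^+=(1-\tau)x+\tau v,\qquad f^+=(1-\tau)f+\tau(\varphi+\gamma).$$
The value $f=+\infty$ will occur only with $\tau=1$, and then $f^+=\varphi+\gamma$.

**Lemma 1.** *Suppose that*
$$2LR^2a\tau\le\gamma,\qquad4\delta\le\tau\gamma,\qquad4\tilde\delta\le aR^2.\tag{5}$$
*For every answer, $(v,\varphi^+)$ is a lower estimate of scale $\gamma$. If the answer is accurate and $m(x)\le f$, then*
$$F(x^+)\le f^++\frac\tau a\Big(\varphi^+-\varphi-\frac{a\gamma}2\Big).\tag{6}$$

*Proof.* Since $m\le F$, we have $F+\lambda d\ge\Psi$. By (3), $\Psi(z)\ge\varphi^++\lambda V(z,v)$. This proves the first statement.

From $d\ge0$, $a\le1/2$ and $\lambda\ge2La\tau$ we get
$$\frac\tau a\big(\Psi(v)-\varphi\big)\ge\tau\big(m(v)-\varphi\big)+\frac{L\tau^2}2\|v-u\|^2.$$
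Also $x^+-y=\tau(v-u)$. Accuracy and convexity of $m$ give
$$\begin{aligned}F(x^+)&\le(1-\tau)f+\tau m(v)+\frac{L\tau^2}2\|v-u\|^2+\delta\\&\le(1-\tau)f+\tau\varphi+\frac\tau a(\varphi^+-\varphi)+\frac{\tau\lambda\tilde\delta}a+\delta.\end{aligned}$$
By (5), each of the last two terms is at most $\tau\gamma/4$, and (6) follows. ∎

Inequality (6) does not require the old claim to be true. It is enough that the current answer does not refute it.

## 3. Fast gradient method with an oracle that is accurate on $n$ of $N$ calls

Fix $\beta\in(0,1/8]$. Put $\Lambda=\ln(N/\beta)$ and $K=\lceil\Lambda/\beta\rceil$, and assume
$$128\sqrt{N\Lambda}\le n\le N.\tag{7}$$
Choose an integer $J\ge0$ and numbers $a,\tau,p,\varepsilon,\theta$ such that
$$\begin{gathered}a=\frac{2^{10}}n,\qquad\tau=2^{-J}\le\frac1\Lambda,\qquad\frac{600}{\tau n}\le p\le\frac n{12N},\\ \varepsilon\ge\max\Big\{2LR^2a\tau,\frac{4\delta}\tau\Big\},\qquad\theta\ge\delta.\end{gathered}\tag{8}$$
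These conditions imply $\tau\ge7200/n>2a$ and $\Lambda\le2^{-14}n$. For $j=0,\dots,J$ put
$$\gamma_j=8^j\varepsilon,\qquad\tau_j=2^j\tau,\qquad a_j=\min\{4^ja,\tau_j/2\}.$$
Then $\tau_J=1$ and $a_j\ge2^ja$, and every triple $(\gamma_j,\tau_j,a_j)$ satisfies (5).

The method stores a stack of claims, a lower bound $\ell$, one lower estimate of each scale, and a counter $t$.

**Algorithm.**

**Given:** $x_0$, $L$, $R$, $N$, $\tilde\delta$, $\beta$ and the parameters (8).

**Step 0.** Request an answer $m$ at $x_0$. Set $\ell:=\ell(m)$, $t:=0$, and $(u_j,\varphi_j):=(x_0,\ell)$ for all $j$. Put $(x_0,+\infty)$ on the stack.

**Step $k=1,\dots,N-1$.** Let $(x,f)$ be the top claim. Perform A or B, and then C.

**A.** If $f-\ell>3\varepsilon$, take the largest $j\le J$ with $f-\ell>3\gamma_j$. Make a trial from $(x,f)$ and $(u_j,\varphi_j)$ with parameters $\gamma_j,\tau_j,a_j$. Apply the first rule that fits.

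1. If $m(x)>f$, remove the top claim.
2. If $\varphi^+\ge\varphi_j+a_j\gamma_j/2$, set $(u_j,\varphi_j):=(v,\varphi^+)$. This is a *dual step*.
3. Otherwise push $(x^+,f^+)$ with probability $p$. This is a *primal step*, whether or not the claim is pushed.

**B.** If $f-\ell\le3\varepsilon$, request an answer $m$ at $x$. While $m(x)>f+t\theta$, toss a fresh coin:

- with probability $\beta$, remove the top claim, set $t:=0$ and leave the loop;
- otherwise set $t:=t+1$.

**C.** Set $\ell:=\max\{\ell,\ \ell(m),\ \max_j(\varphi_j-\gamma_j)\}$. For each $j$ with $\varphi_j<\ell$, set $(u_j,\varphi_j):=(x_0,\ell)$.

**Output:** the point $\hat x$ of the top claim.

Each step uses one oracle call and at most two auxiliary problems.

**Remark 1.** The following facts hold for arbitrary answers. By Lemma 1 and (4), each $(u_j,\varphi_j)$ remains a lower estimate of scale $\gamma_j$. The numbers $\ell$ and $\varphi_j$ never decrease, and between steps
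$$\ell\le F_*,\qquad\ell\le\varphi_j\le\ell+\gamma_j.$$
In case A we therefore have $f-\varphi_j>2\gamma_j$, and
$$f^+\le f-\tau_j\gamma_j,\qquad f^+\le\varphi_j+24\gamma_j.\tag{9}$$
For the second inequality, use $f\le\ell+24\gamma_j$ if $j<J$, and $f^+=\varphi_J+\gamma_J$ if $j=J$. Thus the values of the claims decrease towards the top of the stack. Removal requires $m(x)>f$, so a true claim is never removed.

Call a step *accurate* if its answer is accurate. We now bound the number of accurate steps of each kind.

**Lemma 2.** *At most $44/\tau$ claims are pushed in accurate steps.*

*Proof.* Such a claim is true by (6). It stays on the stack, so all later top values are at most its value.

Fix $j<J$. At a step of scale $j$ we have $f-\ell\in(3\gamma_j,24\gamma_j]$. By (9), this difference falls by at least $\tau_j\gamma_j$ from one accurate push of scale $j$ to the next. Hence there are at most $22/\tau_j$ such pushes.

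After an accurate push of scale $J$ we always have $f-\ell\le2\gamma_J$, so that scale is not used again. Summing $22/\tau_j$ over $j\le J$ proves the lemma. ∎

False claims can draw the method to a fine scale while $\ell$ is still far below $F_*$. An accurate answer then raises the lower estimate by a large amount, which leads to the next bound.

**Lemma 3.** *After the first accurate answer there are at most $0.35n$ accurate dual steps.*

*Proof.* Fix $j$ and put $g=F_*-\varphi_j$. This quantity never increases and is at least $-\gamma_j$. After the first accurate answer, (4) and (8) give $g\le6LR^2+\delta\le N^2\varepsilon$.

Consider an accurate dual step of scale $j$ with $g\ge48\gamma_j$. Using $F(x^+)\ge F_*$ in (6), and then (9), we obtain
$$\varphi^+-\varphi_j\ge\frac{a_j}{\tau_j}(F_*-f^+)\ge\frac{a_j}{\tau_j}(g-24\gamma_j)\ge\frac{a_j}{2\tau_j}\,g.$$
There are therefore at most $1+4(\tau_j/a_j)\ln N$ such steps. Every dual step of scale $j$ reduces $g$ by at least $a_j\gamma_j/2$, so at most $98/a_j$ of them have $g<48\gamma_j$.

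Sum over $j$, using $a_j\ge2^ja$ and $\tau_j/a_j\le2^{-j}\tau/a+2$. The total is at most
$$\frac{198}a+\frac{8\tau\ln N}a+8(J+1)\ln N.$$
By (8), the first two terms sum to less than $0.21n$. Since $J+1\le\log_2N$ and $\ln^3N\le2N$, the third is at most $12\ln^2N\le12\sqrt{2N\ln N}$. By (7), this is less than $0.14n$. ∎

A step is *confirming* if it is accurate, falls under case B, and does not remove the claim.

**Lemma 4.** *In a run of at most $N$ calls, with probability at least $1-2\beta$, fewer than $n$ accurate steps are not confirming.*

*Proof.* Let $P$ be the total number of pushes. Then $\mathbb E\,2^P\le(1+p)^N\le e^{pN}$. By Markov's inequality, except with probability $\beta$,
$$P<\tfrac32(pN+\Lambda)<0.13n.\tag{10}$$
The number of removals is at most $P$.

Let $W$ be the number of accurate primal steps, and $S$ the number of pushes in them. Whether a step is accurate and primal is determined before its coin is tossed. Hence the running value of $2^{-S}(1-p/2)^{-W}$ is a martingale with mean 1. By Lemma 2, $\mathbb E\,e^{pW/2}\le2^{44/\tau}$, and so
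$$\Pr\Big(W\ge\frac{90}{p\tau}\Big)\le2^{44/\tau}e^{-45/\tau}\le e^{-\Lambda}\le\beta.$$
Here $90/(p\tau)\le0.15n$.

Apart from the first one, each accurate step is a removal, a primal step, a dual step or a confirming step. By Lemma 3, outside the two exceptional events at most $1+(0.13+0.15+0.35)n<n$ accurate steps are not confirming. ∎

This count explains the rate. About $pN$ accurate answers may be spent on refuting false claims, and about $1/(p\tau)$ on waiting for true ones. Both are of order $n$ when $p\asymp n/N$ and $\tau\asymp N/n^2$.

**Theorem 1.** *Assume (7) and $n\tilde\delta\le R^2$. For parameters satisfying (8),*
$$\Pr\big(\text{at least $n$ answers are accurate and }F(\hat x)-F_*>3\varepsilon+K\theta\big)\le4\beta.$$
*The parameters can be chosen so that $3\varepsilon+K\theta\le C\,E(n,\delta)$, where $C$ is an absolute constant and*
$$E(n,\delta)=\frac{LR^2N}{n^3}+R\sqrt{\frac{L\delta}n}+\frac\delta\beta\ln\frac N\beta.$$

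*Proof.* Outside the exceptional event of Lemma 4, $n$ accurate answers force a confirming step. Let $(x,f)$ and $t$ be the top claim and the counter at the end of the first such step. Its answer was requested at $x$, so
$$F(x)\le m(x)+\delta\le f+(t+1)\theta.\tag{11}$$

Since $\ell$ does not decrease, the method stays in case B until this claim is removed. All later answers are at most $F(x)$ at $x$. By (11), at most one more coin is ever tossed for this claim. It is therefore removed with probability at most $\beta$, and otherwise $\hat x=x$.

The counter reaches $K$ only if some claim survives its first $K$ tosses. This has probability at most $N(1-\beta)^K\le\beta$. If it does not happen, then (11) and $f\le\ell+3\varepsilon\le F_*+3\varepsilon$ give $F(x)-F_*\le3\varepsilon+K\theta$. This proves the first statement.

For the second, take $p=n/(12N)$ and $\theta=\delta$. Among the powers of $1/2$ in $[7200N/n^2,\,1/\Lambda]$, choose $\tau$ to minimize
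$$\varepsilon=\frac{2^{11}LR^2}{n}\,\tau+\frac{4\delta}\tau.$$
By (7), the endpoints of this interval differ by a factor greater than 2. So such a power exists, and (8) holds.

The minimum of $A\tau+B/\tau$ on an interval $[\tau',\tau'']$ is at most $A\tau'+2\sqrt{AB}+B/\tau''$. Restricting to powers of $1/2$ loses at most a factor 2. Together with $K\le2\Lambda/\beta$, this gives the bound. ∎

## 4. Lower bound

The instance below is a maximum of hidden pieces. After a piece is revealed, the remaining pieces are lowered with a small probability. A method that waits receives answers without new information, and these are accurate whenever the lowering took place. A method that moves far along the new direction activates the next piece. That answer is accurate even if nothing was lowered.

**Theorem 2.** *Let $1\le n\le N$, $L,R>0$ and $\delta\ge0$. Let $Q$ be the Euclidean ball of radius $\sqrt2R$ about $x_0=0$, in a dimension that is sufficiently large in terms of $N$. For every randomized method making $N$ calls, there are a convex function $F$ with $L$-Lipschitz gradient and an oracle with affine answers such that, with probability at least $1/2$, at least $n$ answers are accurate and*
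$$F(\hat x)-F_*\ge c\Big(LR^2\min\Big\{\frac N{n^3},\frac1n\Big\}+R\sqrt{\frac{L\delta}n}+\delta\Big).\tag{12}$$
*Here $c>0$ is an absolute constant.*

*Proof.* Put
$$T=8n,\qquad s=\max\{1,\min\{n,\lfloor N/T\rfloor\}\},\qquad\alpha=R\sqrt{\frac2{T+2}},\qquad b=\frac{\alpha s}{452\,T}.$$
Then $s\ge\frac1{16}\min\{n,N/n\}$ and $R^2/(5n)\le\alpha^2\le R^2/(4n)$.

Suppose first that $\delta>L\alpha^2/18$. The bracket in (12) is then $O(\delta)$. Consider the two linear functions $\pm\delta x^{(1)}/(2\sqrt2R)$, where $x^{(1)}$ is the first coordinate. The constant $-\delta/2$ is an accurate answer for both at every point. For one of the two signs, the error is at least $\delta/2$ with probability at least $1/2$.

From now on assume $\delta\le L\alpha^2/18$, and put
$$M=\max\{2Lb/9,\ \sqrt{2L\delta}/3\}\le L\alpha/9.$$

*The function.* Let $e_1,\dots,e_{T+2}$ be a uniformly random orthonormal system, and let $e_0=0$. Independently, let $\xi_1,\dots,\xi_T$ be independent Bernoulli variables with mean $1/s$, and let $\xi_{T+1}=0$. Writing $r_+=\max\{r,0\}$, define
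$$c_i=14b\sum_{j<i}\xi_j,\qquad h_i(x)=\tfrac12\langle e_{i-1},x\rangle_+-\langle e_i,x\rangle-c_i,\qquad H_i=\max_{j\le i}h_j.$$
These functions are convex and $\frac32$-Lipschitz. Their envelopes
$$F_i(x)=\min_z\Big\{MH_i(z)+\frac L2\|z-x\|^2\Big\},$$
with $z$ ranging over the whole space, are convex, have $L$-Lipschitz gradients, and do not decrease with $i$. Take $F=F_{T+2}$. Since $9M^2/(8L)\le M\alpha/8$,
$$MH_{T+2}-M\alpha/8\le F\le MH_{T+2}.\tag{13}$$

*The oracle.* It works in stages $i=1,\dots,T+1$. In a stage $i\le T$, a query $y$ is *long* if $\langle e_i,y\rangle\ge8b$, and *short* otherwise.

- A long query receives the tangent plane of $F_{i+1}$ at $y$ and ends the stage.
- A short query receives the tangent plane of $F_i$ at $y$. The stage also ends after $s$ short queries.

In stage $T+1$ every query receives the tangent plane of $F_{T+1}$. All these answers are minorants of $F$.

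Treat $\hat x$ as one more query. Let $\mathcal A$ be the event that each query $y$ satisfies $|\langle e_j,y\rangle|\le b$ for all $j$ greater than the number of its stage.

The history up to a query in stage $i$ depends only on $e_1,\dots,e_i$, the $\xi_j$ and the coins of the method. Given these, each $e_j$ with $j>i$ is uniform on the unit sphere orthogonal to $e_1,\dots,e_i$. In dimension $D$, Chebyshev's inequality and a union bound give
$$\Pr(\mathcal A^c)\le\frac{2R^2(N+1)(T+2)}{(D-T-1)b^2}.$$
This is at most $1/8$ for large $D$.

*Which answers are accurate.* Suppose that the answer $m$ is tangent to $F_k$ at $y$, and that
$$H_k(y)\ge h_j(y)+b\qquad\text{for all }j>k.\tag{14}$$
Let $z$ attain the minimum defining $F_k(y)$. Then $\|z-y\|\le3M/(2L)$. By (14) and the choice of $M$,
$$M\big(H_{T+2}(z)-H_k(z)\big)\le M(3\|z-y\|-b)_+\le\Big(\frac{9M^2}{2L}-Mb\Big)_+\le\delta.$$
Since $\nabla F_k(y)=L(y-z)$, for every $x$ we get
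$$F(x)\le MH_k(z)+\delta+\frac L2\|z-x\|^2=m(x)+\frac L2\|x-y\|^2+\delta.$$
Thus (14) implies accuracy.

Now assume $\mathcal A$ and consider a stage $i\le T$. For $j\ge i+2$ we have $h_j(y)\le\frac32b-c_{i+1}$.

- For a long query, $h_{i+1}(y)\ge3b-c_{i+1}$. So (14) holds with $k=i+1$.
- For a short query, $h_i(y)>-8b-c_i$, and $h_j(y)\le5b-c_{i+1}$ for all $j>i$. If $\xi_i=1$, then $c_{i+1}=c_i+14b$, so (14) holds with $k=i$.

*The number of accurate answers.* If $s=1$, then $\xi_1=\dots=\xi_T=1$, and on $\mathcal A$ the first $n$ answers are accurate.

If $s\ge2$, then $Ts\le N$, so the first $T$ stages are completed. Let $\chi_i$ indicate that stage $i$ consists of $s$ short queries. On $\mathcal A$, the number of accurate answers is at least
$$Z=\sum_{i=1}^T\big(1-\chi_i+s\chi_i\xi_i\big)=T+\sum_{i=1}^T\chi_i(s\xi_i-1).$$
The variable $\chi_i$ is determined by the directions, the coins of the method and $\xi_1,\dots,\xi_{i-1}$. The last sum is therefore a sum of martingale differences, with variance at most $Ts\le8n^2$. Hence $\Pr(Z<n)\le8/49$.

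*The error.* The point $x'=\alpha\sum_ie_i$ lies in $Q$, and $h_i(x')\le-\alpha/2$ for all $i$. By (13), $F_*\le-M\alpha/2$.

With probability at least $7/8$ we have $\sum_i\xi_i\le8T/s$. On this event and on $\mathcal A$,
$$h_{T+2}(\hat x)\ge-b-c_{T+2}\ge-113\,bT/s=-\alpha/4.$$
Then (13) gives $F(\hat x)-F_*\ge M\alpha/8$. This is at least a constant multiple of $LR^2s/n^2+R\sqrt{L\delta/n}$. The second of these terms also dominates $\delta$, because $\delta\le L\alpha^2/18$. So (12) holds.

The excluded events have total probability at most $1/8+8/49+1/8<1/2$. By averaging, some fixed choice of the $e_i$ and $\xi_i$ has the required property. ∎

## 5. Consequences

In this section $\beta$ is a fixed constant smaller than $1/8$, and $\delta_{(n)}$ is the $n$-th smallest of the errors $\delta_0,\dots,\delta_{N-1}$.

### 5.1. *Comparison with the fast and intermediate gradient methods*

Let $n=\lceil N/4\rceil$, with $N$ large enough for (7). Let $R$ be the radius in (1), and put $\bar R^2=R^2+N\tilde\delta$. Theorem 1 with $\delta=\delta_{(n)}$ gives
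$$F(\hat x)-F_*=O\Big(\frac{L\bar R^2}{N^2}+\bar R\sqrt{\frac{L\delta_{(n)}}N}+\delta_{(n)}\ln N\Big).\tag{15}$$

Compare this with (1) for $\tilde\delta_k=\tilde\delta$ and local constants equal to $L$. There $k^2/(4L)\le A_k\le k^2/L$. At least $N/4$ of the indices with $k+1\ge N/2$ have $\delta_k\ge\delta_{(n)}$. The right side of (1) is thus at least of order $L\bar R^2/N^2+N\delta_{(n)}$.

The middle term of (15) is the geometric mean of these two quantities. So (15) is never worse than (1) in order, and it ignores the largest three quarters of the errors, which may be infinite. If all errors are equal, (15) is the rate of a tuned intermediate method [3], up to the logarithm.

### 5.2. *The cost of not knowing which answers are accurate*

Let $\delta=\tilde\delta=0$. A method that is told which answers are accurate can repeat each query until it gets one, and so attains $O(LR^2/n^2)$. Without this information, Theorems 1 and 2 show that under (7) the worst-case optimal error is
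$$\Theta\big(LR^2N/n^3\big).$$
The cost is a factor of exact order $N/n$. With $n=N^\kappa$ and $1/2<\kappa\le1$, the optimal rate is $N^{1-3\kappa}$. For $n\le\sqrt N$, Theorem 2 excludes any rate better than $LR^2/n$, that of ordinary gradient descent.

### 5.3. *Hölder models*

Suppose that $n$ answers satisfy $F(x)-m(x)\le L_\nu\|x-y\|^{1+\nu}$ with $\nu\in[0,1]$. For every $r>0$, they are accurate with $\delta=L_\nu r^{1+\nu}$ and $L=2L_\nu r^{\nu-1}$. Taking $r=RN/n^{5/2}$ and using (7), we get
$$F(\hat x)-F_*=O\Big(\frac{L_\nu R^{1+\nu}N^\nu}{n^{(1+5\nu)/2}}\Big).$$
For $n=N$ this is the classical rate $N^{-(1+3\nu)/2}$. For $\nu=0$ it is $L_0R/\sqrt n$, so in the nonsmooth case the missing information costs only a constant factor.

### 5.4. *Inner problems without a certificate*

Let $F(x)=\max_w\{\langle x,q-Bw\rangle-\phi(w)\}+h(x)$, where $h$ is convex and the maximum has an $L$-Lipschitz gradient. Substituting any feasible $w$ gives an answer. For strongly convex $\phi$, a $w$ that solves the inner problem to accuracy $\eta$ in value gives an $(O(\eta),2L)$-model [2]. Theorem 1 therefore applies to an inner solver that reaches this accuracy on only a minority of the calls and never reports its error.

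## 6. Conclusion

The sum of errors in (1) can be replaced by one order statistic, even when the accurate calls are an unknown and adaptively chosen minority. In the range (7), the resulting rate is optimal up to the logarithm in the term $\delta\ln N$.

Unlike the method of [1], ours is randomized and needs bounds for $L$ and $R$, and its numerical constants are much larger. Theorem 2 lets the errors depend on the queries. For deterministic methods it therefore also covers error sequences fixed in advance. Whether a randomized method can beat $N/n^3$ against such fixed sequences remains open.

## References

1. A. V. Gasnikov, A. I. Tyurin. Fast gradient descent for convex minimization problems with an oracle producing a (δ, L)-model of function at the requested point. *Comput. Math. Math. Phys.* 59 (2019).
2. O. Devolder, F. Glineur, Yu. Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Math. Program.* 146 (2014).
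3. O. Devolder, F. Glineur, Yu. Nesterov. Intermediate gradient methods for smooth convex problems with inexact oracle. CORE Discussion Paper 2013/17.
4. D. Kamzolov, P. Dvurechensky, A. Gasnikov. Universal intermediate gradient method for convex problems with inexact oracle. arXiv:1712.06036.
5. F. Stonyakin et al. Inexact relative smoothness and strong convexity for optimization and variational inequalities by inexact model. arXiv:2001.09013.
6. G. Van Dessel, F. Glineur. Optimal inexactness schedules for tunable oracle based methods. arXiv:2309.07787.
7. P. Kerger, M. Molinaro, H. Jiang, A. Basu. A universal transfer theorem for convex optimization algorithms using inexact first-order oracles. arXiv:2406.00576.
8. A. Zoll, B. Grimmer. Inexactly smooth performance estimation and new optimized gradient methods. arXiv:2606.01505.
9. W. de Oliveira, C. Sagastizábal. Level bundle methods for oracles with on-demand accuracy. *Optim. Methods Softw.* 29 (2014).
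10. J. Malick, W. de Oliveira, S. Zaourar. Uncontrolled inexact information within bundle methods. *EURO J. Comput. Optim.* 5 (2017).
11. Yu. Nesterov. *Introductory Lectures on Convex Optimization.* Kluwer, 2004.
12. G. Lan. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. *Math. Program.* 149 (2015).
13. U. Feige, P. Raghavan, D. Peleg, E. Upfal. Computing with noisy information. *SIAM J. Comput.* 23 (1994).
14. A. S. Nemirovski, D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.
15. C. Guzmán, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity* 31 (2015).
16. B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. arXiv:1605.08003.

## *Appendix*

Suppose that numbers $\delta_k\in[0,\infty]$ are fixed before the run and that the $k$-th answer is a $(\delta_k,L)$-model. Then one run can serve all order statistics, with no information about the errors. The cost is a logarithmic factor in the number of accurate answers. Assume $N\tilde\delta\le R^2$, fix a target $\varepsilon>0$, and put $I=\lceil\log_2N\rceil$.

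For each power of two $q\in[128\sqrt{N\Lambda},N]$, let $\tau(q)$ be the largest power of $1/2$ not exceeding
$$\min\Big\{\frac1\Lambda,\ \frac{\varepsilon q}{2^{11}LR^2}\Big\}.$$
Call $q$ *admissible* if $\tau(q)\ge7200N/q^2$, and let $q_0$ be the least admissible value. For each admissible $q$, keep a separate copy of the algorithm with
$$a=2^{10}/q,\qquad\tau=\tau(q),\qquad p=q_0/(12N),\qquad\theta=\varepsilon/K.$$
There are at most $I$ copies.

If some copy is in case B, it makes the next call. Otherwise a uniformly random copy makes it. A copy changes only on its own calls, so at most one copy is in case B at any time. At the end, output the top point of that copy, or $x_0$ if there is none.

**Theorem 3.** *There is an absolute constant $C'$ with the following property. Suppose that some integer $n$ with $256\sqrt{N\Lambda}\le n\le N/(4I)$ satisfies $\varepsilon\ge C'E(n,\delta_{(4In)})$. Then $F(\hat x)-F_*\le4\varepsilon$ with probability at least $1-6\beta$.*

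*Proof.* Put $\delta=\delta_{(4In)}$, and let $q$ be the largest power of two not exceeding $n$. For large $C'$, the three terms of $E$ give
$$\varepsilon\ge\frac{2^{25}LR^2N}{q^3},\qquad\varepsilon^2\ge\frac{2^{14}LR^2\delta}q,\qquad\varepsilon\ge K\delta\ge8\Lambda\delta.$$
The number $\tau(q)$ exceeds half of the minimum defining it. Hence $q$ is admissible, $4\delta\le\tau(q)\varepsilon$, and $\theta\ge\delta$. Also $p\le q/(12N)$ and $p\,\tau(q)q\ge p\,\tau(q_0)q_0\ge600$. So copy $q$ satisfies (7) and (8) with $q$ in place of $n$.

The fixed set $\mathcal S=\{k:\delta_k\le\delta\}$ has at least $4Iq$ elements. Suppose that no copy makes a confirming step. Then each time in $\mathcal S$ that falls under case B is a removal. The proof of (10) applies to the pushes of all copies together. Except with probability $\beta$, there are thus fewer than $q$ such times, and a copy is drawn at random at least $3Iq$ times in $\mathcal S$.

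Since $\mathcal S$ is fixed, each of these draws selects copy $q$ with conditional probability at least $1/I$. The probability that it is selected fewer than $q$ times in the first $3Iq$ draws is at most $2^qe^{-3q/2}\le\beta$. Otherwise it receives $q$ accurate answers, and Lemma 4 applies to it. Altogether, a confirming step occurs except with probability $4\beta$.

After the first confirming step, the copy that made it receives every call until its claim is removed. The argument following (11) now gives $F(\hat x)-F_*\le3\varepsilon+K\theta=4\varepsilon$, except with a further probability $2\beta$. ∎
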